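# Second order limits of the first order approach for a class of bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs whose lower level is inf-compact, has a fixed $C^2$-cone reducible feasible set, and satisfies the ordinary second order sufficient condition. Bai, Yao, Ye and Zhang showed that M-stationarity for the first order reformulation can remain necessary without lower level convexity. For inequality constraints they assume the strong second order sufficient condition. We determine how far this assumption can be relaxed, up to the gap between strict and non-strict inequalities.

Suppose the lower level solution is unique and the mixed Hessian has full row rank. Consider the tangent cones to the critical cone along its faces of dimension at most $q+1$, modulo lineality. If the lower level Hessian takes a negative value on one of them, we construct an upper level with at most $q$ affine constraints whose minimizer has no abnormal multiplier and is not M-stationary. If the Hessian is positive on all of them, no such upper level exists.

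As a consequence, validity for all upper levels with $q$ constraints forces the Hessian, on the span of the critical cone, to be positive semidefinite or to have at least $2q+3$ positive eigenvalues. This number is attained in every dimension $m\ge 2q+4$, with all other eigenvalues negative. We also give a directional version for nonunique lower level solutions.

**Keywords.** Bilevel programs, first order approach, M-stationarity, second order conditions, neighborly polytopes

## 1 Introduction

Our subject is the bilevel program
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_{y'\in Y}f(x,y'),\quad G(x,y)\le0.\tag{BP}$$
Here $x\in\mathbb R^n$, the set $Y\subseteq\mathbb R^m$ is closed, $F$ and $G=(G_1,\dots,G_q)$ are $C^1$, $f$ is $C^2$, and $S(x)\neq\emptyset$ for all $x$. The first order approach replaces lower level optimality by stationarity:
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad \phi(x,y):=(y,-\nabla_yf(x,y))\in\Omega:=\operatorname{gph}\widehat N_Y,\quad G(x,y)\le0.\tag{SCOP}$$
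A feasible point is *M-stationary* if at that point
$$0=\nabla F+\nabla\phi^T(\mu,\nu)+\nabla G^T\beta,\qquad(\mu,\nu)\in N_\Omega(\phi),\qquad0\le\beta\perp G\tag{1}$$
for some $(\mu,\nu,\beta)$. We ask how much convexity the lower level needs for (1) to hold at local minimizers of (BP).

### 1.1 An example from the principal-agent problem

Consider an agent who divides effort between two tasks, as in [12], and finds it costly to combine them. With piece rates $-x_1,-x_2$, let
$$Y=[0,1]^2,\qquad f=\tfrac12(y_1^2+y_2^2)+2y_1y_2+\langle x,y\rangle,\qquad F=2(x_1+x_2)+5(y_1+y_2).\tag{2}$$
Then $S(0)=\{0\}$, and the second order sufficient condition (SOSC) holds there.

Put $t=\max\{0,-x_1,-x_2\}$ and assume $t\le1$. We have $f\ge\frac12(y_1+y_2-t)^2-\frac12t^2$ on $Y$, and the value $-\frac12t^2$ is attained. So every $y\in S(x)$ has $y_1+y_2=t$, and $F\ge t\ge 0$. Thus the origin is a local minimizer of (BP).

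The equation in (1) forces $\nu=(2,2)$ and $\mu=(1,1)$. But normals to $\Omega$ satisfy $\langle\mu,\nu\rangle\le0$ by Proposition 2.1(b) below. Hence the origin is not M-stationary, and something beyond uniqueness and SOSC is required.

### 1.2 Existing approaches

Mirrlees [17] showed that the first order approach can fail when the lower level has several solutions. Ye and Ye [24] proved (1) for convex lower levels under metric subregularity. Reformulations through the value function [25, 1] allow nonconvexity but lead to different optimality conditions. For a scalar upper level variable, generic programs are studied in [14, 15].

The closest work is that of Bai, Yao, Ye and Zhang [2]. They show that (BP) and (SCOP) agree on a directional neighborhood if the stationary point map is locally single-valued and $S$ is directionally inner semi-continuous. For inequality constraints they obtain (1) from the linear independence constraint qualification (LICQ) and the strong SOSC. In addition to inf-compactness and a constraint qualification, they need either a unique lower level solution or a suitable critical direction [2, Theorems 4.3 and 4.4].

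Theorems 3.2(iv-a) and 3.3(a) of [2] state that the ordinary SOSC already gives single-valuedness for polyhedral $Y$. These two statements need a stronger hypothesis. In (2), the points $(3t,0)$, $(0,3t)$ and $(t,t)$ are all stationary at $x=(-3t,-3t)$ for small $t>0$. Theorems 4.3 and 4.4 of [2] are not affected.

### 1.3 Our approach

Let $K$ be the lower level critical cone and $H$ the lower level Hessian. We say that $\mathrm{SOSC}_k$ holds if $H$ is positive on the tangent cones to $K$ along faces of dimension at most $k$, modulo the lineality space. The non-strict version is called $\mathrm{SONC}_k$. Under LICQ, these conditions test the directions that violate at most $k$ weakly active constraints. The case $k=0$ is SOSC, and large $k$ gives the strong SOSC.

The idea is that (BP) and (SCOP) need not agree for (1) to hold. It is enough that one descent direction of (SCOP), if there is any, be realized by true lower level solutions. Such a direction can be moved to a face of low dimension.

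Under Assumption (A) of Section 3, our contributions are as follows.

- **A lower bound for each lower level program.** Suppose the solution is unique and the mixed Hessian has full row rank. If $\mathrm{SONC}_{q+1}$ fails, then (1) fails for some upper level with at most $q$ affine constraints on $x$ alone, although no abnormal multiplier exists. The constraints can be traded for fewer upper level variables or for tied lower level solutions (Theorem 4.1).
- **A matching optimality condition.** In [2, Theorems 4.3 and 4.4], the strong SOSC can be replaced by $\mathrm{SOSC}_{\kappa+1}$. Here $\kappa$ is an explicit codimension, which is at most $q$ in the setting above. For no $\kappa$ does $\mathrm{SOSC}_\kappa$ suffice (Theorem 4.2 and Remark 4.2).
- **The exact number of positive eigenvalues.** In the setting of the first item, an indefinite Hessian needs $2q+3$ positive eigenvalues on $\operatorname{span}K$ to guarantee (1) for $q$ constraints. This number is attained for every $m\ge2q+4$ (Corollary 4.1).

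### 1.4 Organization

Section 2 collects tools, including an error bound on the low-dimensional cones of a fan. Section 3 studies the second order conditions. Section 4 proves the lower bound and the matching optimality conditions.

## 2 Preliminaries

We write $T_\Lambda$, $\widehat N_\Lambda$ and $N_\Lambda$ for the tangent, regular normal and limiting normal cones [22]. The directional normal cone $N_\Lambda(z;d)$ consists of limits of regular normals at points $z+t_jd_j$ with $t_j\downarrow0$ and $d_j\to d$.

For a closed convex cone $P$, let $P^\circ$ be its polar and $\operatorname{lin}P=P\cap(-P)$. Faces are nonempty. The *minimal face* of $z\in P$ is the face containing $z$ in its relative interior. The tangent cone $T_P$ is constant on the relative interior of a face.

Fix a feasible point $(\bar x,\bar y)$ of (BP). Derivatives without arguments are taken there. Put $I=\{i\mid G_i(\bar x,\bar y)=0\}$, $S_{\rm FO}(x)=\{y\mid\phi(x,y)\in\Omega\}$ and
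$$\mathcal L=\{w=(u,v)\mid\nabla G_Iw\le0,\ \nabla\phi\,w\in T_\Omega(\phi(\bar x,\bar y))\}.$$
A direction $w\in\mathcal L$ is *critical* if $\nabla Fw=0$.

**Definition 2.1.** The point $(\bar x,\bar y)$ is *M-stationary in direction* $w\in\mathcal L$ if (1) holds with $(\mu,\nu)\in N_\Omega(\phi(\bar x,\bar y);\nabla\phi\,w)$ and $\beta\perp\nabla Gw$.

The *first order sufficient condition for metric subregularity* (FOSCMS) holds in direction $w$ if the same system with $\nabla F$ deleted has only the zero solution. For $w=0$ this is the *no nonzero abnormal multiplier constraint qualification* (NNAMCQ).

*Metric subregularity* means that, near $(\bar x,\bar y)$, the distance to the feasible set of (SCOP) is at most a constant times $\|\max\{G,0\}\|+\operatorname{dist}(\phi,\Omega)$.

When $\Omega$ is locally closed, NNAMCQ implies metric subregularity; see [2, Proposition 2.1].

**Definition 2.2.** The set $Y$ is *reducible* at $\bar y$ if there are a closed convex cone $C$ and a $C^2$ diffeomorphism $\theta$ between neighborhoods of $0$ and $\bar y$ such that $\theta(0)=\bar y$, $\nabla\theta(0)$ is the identity, and $\theta(z)\in Y\iff z\in C$.

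This is $C^2$-cone reducibility [4], with the reducing submersion completed to a chart. It holds with polyhedral $C$ for convex polyhedra and for $C^2$ inequalities under LICQ. It also holds for nondegenerate semidefinite constraints.

We use the following known results.

**Proposition 2.1.** Let $\Lambda$ be a closed set and $C$ a closed convex cone.

(a) [10, Lemma 3] If $d\in T_\Lambda(z)$, then $N_{T_\Lambda(z)}(d)\subseteq N_\Lambda(z;d)$.

(b) [19, Theorem 2.1] Every limiting normal $(\mu,\nu)$ to $\operatorname{gph}N_C$ satisfies $\langle\mu,\nu\rangle\le0$.

(c) [7, Lemma 2E.4] If $C$ is polyhedral and $\bar\xi\in C^\circ$, then $\operatorname{gph}N_C-(0,\bar\xi)$ and $\operatorname{gph}N_{C\cap\bar\xi^\perp}$ agree near the origin.

(d) [22, Theorem 6.11] If a linear function is nonnegative on the tangent cone to a set at $z$, then it is the derivative at $z$ of a $C^1$ function whose unique minimizer on that set is $z$.

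(e) [22, Theorems 6.12 and 6.14], [21, 24] Let $z$ locally minimize $\psi$ subject to $h(z)\in\Lambda$, where $\psi,h$ are $C^1$. Then $\tau\nabla\psi(z)+\nabla h(z)^T\zeta=0$ for some nonzero $(\tau,\zeta)\in\mathbb R_+\times N_\Lambda(h(z))$. One can take $\tau=1$ if $h$ is affine and $\Lambda$ is a finite union of convex polyhedra.

The next two lemmas are standard; see [5] and [8], respectively. We prove them in the form needed here.

**Lemma 2.1.** Let $C$ be a closed convex cone, $\bar\xi\in C^\circ$ and $K=C\cap\bar\xi^\perp$. Then $T_{\operatorname{gph}N_C}(0,\bar\xi)=\operatorname{gph}N_K$.

*Proof.* Let $(t_jv_j,\bar\xi+t_j\eta_j)\in\operatorname{gph}N_C$ with $t_j\downarrow0$ and $(v_j,\eta_j)\to(v,\eta)$. From $v_j\in C$ and $\langle v_j,\bar\xi+t_j\eta_j\rangle=0$ we get $v\in K$ and $\langle v,\eta\rangle\ge0$. Testing $\bar\xi+t_j\eta_j\in C^\circ$ on $K$ gives $\eta\in K^\circ$. Hence $(v,\eta)\in\operatorname{gph}N_K$.

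Conversely, let $(v,\eta)\in\operatorname{gph}N_K$. Write $\bar\xi+t(v+\eta)=y_t+\xi_t$, where $y_t$ is the projection onto $C$. Then $\xi_t\in N_C(y_t)$ and $\|y_t\|\le t\|v+\eta\|$. Any cluster point of $(y_t,\xi_t-\bar\xi)/t$ lies in $\operatorname{gph}N_K$, and its components add up to $v+\eta$. By uniqueness of the Moreau decomposition it equals $(v,\eta)$. ∎

**Lemma 2.2.** Let $P$ be a closed convex cone, $A$ a linear map into $\mathbb R^s$, and $z\in P$. There is $z'\in P$ with $Az'=Az$ whose minimal face $P'$ satisfies
$$\ker A\cap\operatorname{span}P'\subseteq\operatorname{lin}P.\tag{3}$$
Every face satisfying (3) has $\dim P'-\dim\operatorname{lin}P\le s-\dim A(\operatorname{lin}P)$.

*Proof.* Among the points of $P$ with image $Az$, choose $z'$ with $\dim P'$ least. If $e\in\ker A\cap\operatorname{span}P'$ were not in $\operatorname{lin}P$, the line $z'+\mathbb Re$ would meet the relative boundary of $P'$. This contradicts minimality. Under (3), $A$ induces an injective map $\operatorname{span}P'/\operatorname{lin}P\to\mathbb R^s/A(\operatorname{lin}P)$, which gives the bound. ∎

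To work under metric subregularity alone, we need a nonlinear version of Lemma 2.2. A *fan* is a finite family of polyhedral convex cones that is closed under taking faces, and in which any two members meet in a common face. All members have the same lineality space $E$.

**Proposition 2.2.** Let $Q$ be the union of a fan. Let $h$ be $C^1$ with $h(0)=0$, and let $A$ be linear with $\ker A\subseteq\ker\nabla h(0)$. Call a member $P$ *basic* if $\ker A\cap\operatorname{span}P\subseteq E$, and let $Q_0$ be the union of the basic members. Suppose
$$\operatorname{dist}(z,Q\cap h^{-1}(0))\le c\|h(z)\|\quad\text{for }z\in Q\text{ near }0.\tag{4}$$
Then (4) also holds, with another constant, when $Q$ is replaced by $Q_0$ in both places.

*Proof.* We first find $c_1$ with the following property:
$$\forall z\in Q_0,\ z'\in Q\quad\exists z''\in Q_0:\qquad Az''=Az',\quad\|z''-z\|\le c_1\|z'-z\|.\tag{5}$$
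Put $\delta=\|z'-z\|$. The constants in $O(\delta)$ below depend only on the fan and on $A$. Let $z$ lie in the basic member $P_1$ and $z'$ in the member $P$. Then $P_0=P_1\cap P$ is a basic face of $P$. Hoffman's bound [11] gives $z_0\in P_0$ with $z_0-z=O(\delta)$.

Fix a linear function $\ell$, depending only on $(P,P_0)$, that is nonnegative on $P$ and vanishes there exactly on $P_0$. Let $\tilde z$ minimize $\ell$ on the polyhedron $\{y\in P\mid Ay=Az'\}$. Apply Lemma 2.2 to the minimal face of $\tilde z$. This gives $\hat z\in Q_0$ in that face with $A\hat z=Az'$. The segment from $\hat z$ to $\tilde z$ extends beyond $\tilde z$ within the polyhedron, so
$$\ell(\hat z)=\ell(\tilde z)\le\ell(z')=\ell(z'-z_0)=O(\delta).$$
By Hoffman's bound there is $z_1\in P_0$ with $z_1-\hat z=O(\delta)$. Then $A(z_1-z_0)=O(\delta)$. Hence $z_1-z_0-e=O(\delta)$ for some $e\in\ker A\cap\operatorname{span}P_0\subseteq E$. The point $z''=\hat z-e$ satisfies (5).

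We now iterate as in the Lyusternik–Graves theorem. Choose a ball about $0$ on which (4) holds and $\|\nabla h(\cdot)-\nabla h(0)\|\le1/(2c(1+c_1))$. Given $z_j\in Q_0$, take $z_j'\in Q\cap h^{-1}(0)$ within distance $c\|h(z_j)\|$. Let $z_{j+1}\in Q_0$ be given by (5). Since $\nabla h(0)(z_{j+1}-z_j')=0$, as long as the points stay in the ball we have
$$\|h(z_{j+1})\|\le\frac{\|z_{j+1}-z_j'\|}{2c(1+c_1)}\le\tfrac12\|h(z_j)\|,\qquad\|z_{j+1}-z_j\|\le cc_1\|h(z_j)\|.$$
If the starting point $z\in Q_0$ is close to $0$, all points stay in the ball. The iterates converge to a point of $Q_0\cap h^{-1}(0)$ within distance $2cc_1\|h(z)\|$ of $z$. ∎

## 3 Second order conditions for the lower level program

Let $Y$ be reducible at $\bar y$, and fix $\theta$ and $C$. For a convex polyhedron $Y$ we take $\theta$ to be a translation. Put
$$\bar\xi=-\nabla_yf,\qquad K=C\cap\bar\xi^\perp,\qquad L=\operatorname{lin}K,\qquad B=\nabla_x(\nabla_yf)\in\mathbb R^{m\times n}.$$
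Let $H$ be the Hessian of $f(\bar x,\theta(\cdot))$ at $0$. For $v\in K$, let $\Phi(v)$ be its minimal face and put $\rho(v)=\dim\Phi(v)-\dim L$.

**Definition 3.1.** For an integer $k\ge0$, condition $\mathrm{SOSC}_k$ holds if
$$\langle d,Hd\rangle>0\quad\text{whenever}\quad0\ne d\in T_K(v),\ \ v\in K,\ \ \rho(v)\le k.$$
Condition $\mathrm{SONC}_k$ is the same statement with $\ge$ in place of $>$.

**Remark 3.1.** Let $Y=\{y\mid g(y)\le0\}$ satisfy LICQ at $\bar y$. Choose $\theta$ so that the active $g_j\circ\theta$ are linear. Then $H$ is the Hessian of the Lagrangian. Let $J_+$ and $J_0$ be the sets of active indices with positive and zero multiplier. Condition $\mathrm{SOSC}_k$ tests the vectors $d\neq0$ with
$$\nabla g_j(\bar y)d=0\ \ (j\in J_+),\qquad\#\{j\in J_0\mid\nabla g_j(\bar y)d>0\}\le k.\tag{6}$$
If instead $K$ is the positive semidefinite cone, a matrix of rank $t$ has $\rho=t(t+1)/2$. Then $\mathrm{SOSC}_k$ tests the nonzero matrices whose number $t$ of negative eigenvalues satisfies $t(t+1)/2\le k$. This is the count familiar from the rank bounds of Barvinok [3] and Pataki [18].

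The following assumption is in force from now on.

**Assumption (A).** The set $Y$ is reducible at $\bar y\in S(\bar x)$, and $\mathrm{SOSC}_0$ holds. The lower level is inf-compact: for some $c>f(\bar x,\bar y)$, the sets $\{y\in Y\mid f(x,y)\le c\}$ are uniformly bounded for $x$ near $\bar x$.

The $C^1$ diffeomorphism $(z,\xi)\mapsto(\theta(z),\nabla\theta(z)^{-T}\xi)$ locally maps $\operatorname{gph}N_C$ onto $\Omega$. It sends $(z,-\nabla_z[f(x,\theta(z))])$ to $\phi(x,\theta(z))$. So the notions in Definition 2.1 are unchanged by the substitution $y=\theta(z)$.

In the proofs we therefore take $(\bar x,\bar y)=(0,0)$ and $Y=C$ near $0$. Using Lemma 2.1, we then have
$$\nabla\phi\,(u,v)=(v,-Bu-Hv),\qquad T_\Omega(0,\bar\xi)=\operatorname{gph}N_K.\tag{7}$$

### 3.1 The number of positive eigenvalues

**Theorem 3.1.** Assume (A). Suppose the restriction of the form $H$ to $\operatorname{span}K$ has a negative eigenvalue and exactly $\dim L+p$ positive eigenvalues. Then $\mathrm{SONC}_k$ fails for $k=\lfloor(p+1)/2\rfloor$.

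*Proof.* The form $H$ is positive definite on $L$. Let $E_1=\{d\in\operatorname{span}K\mid Hd\perp L\}$ and $K_1=K\cap E_1$. Then $K=L\oplus K_1$, and $K_1$ is pointed and spans $E_1$. In suitable coordinates on $E_1$,
$$\langle d,Hd\rangle\le d_1^2+\dots+d_p^2-d_{p+1}^2.$$
Let $A(v,v')$ consist of the first $p+1$ coordinates of $v-v'$. Since $K_1-K_1=E_1$, the map $A$ takes the value $(0,\dots,0,1)$ on $K_1\times K_1$. By Lemma 2.2 it takes this value at a pair with $\rho(v)+\rho(v')\le p+1$.

The vector $d=v-v'$ satisfies $\langle d,Hd\rangle<0$, $d\in T_K(v')$ and $-d\in T_K(v)$. One of $\rho(v),\rho(v')$ is at most $\lfloor(p+1)/2\rfloor$. ∎

The bound is attained in all sufficiently large dimensions. The construction uses the neighborliness of cyclic polytopes [9], in the form known from sparse nonnegative recovery [6]. An analogous eigenvalue count for forms that are nonnegative on sparse vectors, also attained by Vandermonde matrices, is given in [13].

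**Example 3.1.** Let $k\ge0$ and $m\ge2k+2$. Let $V$ have entries $V_{ij}=j^{\,i}$ for $0\le i\le2k$ and $1\le j\le m$. Take
$$Y=[0,1]^m,\qquad f(x,y)=\tfrac12\|Vy\|^2-\tfrac\varepsilon2\|y\|^2+\langle x,y\rangle,\qquad(\bar x,\bar y)=(0,0).$$
Here $K=\mathbb R^m_+$ and $B$ is the identity.

Suppose $Vd=0$ and the set $J=\{j\mid d_j<0\}$ has at most $k$ elements. The polynomial $\pi(t)=\prod_{j\in J}(t-j)^2$ has degree at most $2k$, so $\sum_j\pi(j)d_j=0$. Hence $d$ vanishes outside $J$. The columns of $V$ indexed by $J$ are independent, so $d=0$.

The unit vectors with at most $k$ negative entries form a compact set. Therefore $\mathrm{SOSC}_k$ holds for small $\varepsilon>0$, and in particular $S(0)=\{0\}$. For small $\varepsilon$, the matrix $H$ has $2k+1$ positive and $m-2k-1$ negative eigenvalues. By Theorem 3.1, $\mathrm{SONC}_{k+1}$ fails.

### 3.2 Directional behavior of the solution map

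Following [2], consider the set of directions
$$\mathcal U=\{u\mid\langle u,\nabla_xf(\bar x,y)-\nabla_xf(\bar x,\bar y)\rangle>0\ \ \forall y\in S(\bar x)\setminus\{\bar y\}\}.$$
Let the $r$ rows of a matrix $R$ be a basis of the span of these gradient differences. Whether $u\in\mathcal U$ depends only on $Ru$. If $S(\bar x)=\{\bar y\}$, then $\mathcal U=\mathbb R^n$ and $r=0$.

The convergence in part (i) below is [2, Proposition 3.1]. Parts (ii) and (iii) follow standard arguments of sensitivity analysis [4].

**Lemma 3.1.** Assume (A). Let $x_j=t_ju_j$ with $t_j\downarrow0$ and $u_j\to u$, and let $y_j\in S(x_j)$.

(i) The set $\mathcal U$ is open. If $u\in\mathcal U$, then $y_j\to\bar y$.

(ii) Suppose $u\in\mathcal U$, $(v,-Bu-Hv)\in\operatorname{gph}N_K$, and $H$ is positive on $T_K(v)\setminus\{0\}$. Then $y_j/t_j\to v$.

(iii) Suppose $y_j/t_j\to v$, and put $\lambda=Bu+Hv$. Then $v\in K$, $-\lambda\in K^\circ$, and
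$$\langle\lambda,d-v\rangle+\tfrac12\langle d-v,H(d-v)\rangle\ge0\qquad\forall d\in K.\tag{8}$$

*Proof.* By (7), every tangent $(u',v')$ to $\operatorname{gph}S_{\rm FO}$ at the origin satisfies $(v',-Bu'-Hv')\in\operatorname{gph}N_K$. For $u'=0$ this gives $\langle v',Hv'\rangle=0$, so $v'=0$. Hence $\|y\|=O(\|x\|)$ on $\operatorname{gph}S_{\rm FO}$ near the origin.

(i) It follows that $\bar y$ is isolated in the compact set $S(\bar x)$. So $S(\bar x)\setminus\{\bar y\}$ is compact and $\mathcal U$ is open. The sequence $y_j$ is bounded, and its cluster points $y$ lie in $S(\bar x)$. Divide
$$f(x_j,y_j)-f(\bar x,y_j)\le f(x_j,\bar y)-f(\bar x,\bar y)$$
by $t_j$ and pass to the limit. This gives $\langle u,\nabla_xf(\bar x,y)-\nabla_xf(\bar x,\bar y)\rangle\le0$, so $y=\bar y$.

(ii) The sequence $y_j/t_j$ is bounded. For a cluster point $v'$, monotonicity of $N_K$ gives $\langle v'-v,H(v'-v)\rangle\le0$. Since $v'-v\in T_K(v)$, we get $v'=v$.

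(iii) The first two claims follow from the first paragraph. For $d\in K$, expand $f(x_j,y_j)\le f(x_j,t_jd)$ to second order. Using $\langle\bar\xi,y_j\rangle\le0=\langle\bar\xi,d\rangle$, we obtain
$$\langle Bu,v\rangle+\tfrac12\langle v,Hv\rangle\le\langle Bu,d\rangle+\tfrac12\langle d,Hd\rangle.$$
This is (8). ∎

## 4 First order necessary optimality conditions for (BP)

**Definition 4.1.** Let $A(u,v,\eta)=(Bu+Hv+\eta,\ \nabla G_I(u,v),\ Ru)$. We denote by $\kappa$ the codimension of $A(\mathbb R^n\times L\times K^\perp)$ in $\mathbb R^m\times\mathbb R^I\times\mathbb R^r$.

If $\operatorname{rank}B=m$, then $\kappa\le|I|+r$. Under lower level LICQ and with $r=0$, the case $\kappa=0$ is the usual linear independence condition [23] for the KKT reformulation.

### 4.1 The lower bound

**Theorem 4.1.** Assume (A), $S(\bar x)=\{\bar y\}$ and $\operatorname{rank}B=m$. Suppose $\mathrm{SONC}_k$ fails, and let $k$ be least with this property.

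Then there are a $C^1$ function $F$ and affine functions $G_1,\dots,G_{k-1}$ of $x$ alone with the following properties. In each of the programs below, $(\bar x,\bar y)$ is the unique global minimizer, $\kappa=k-1$, NNAMCQ holds, and (1) has no solution.

(a) Program (BP) with the constraints $G(x)\le0$.

(b) Program (BP) without upper level constraints, with the affine space $\{G=0\}$ as the space of upper level variables.

(c) Program (BP) without upper level constraints, with $Y$ enlarged by $k-1$ isolated points $y^i$ at which $f(x,y^i):=f(x,\bar y)-G_i(x)$.

Moreover, program (c) has a critical direction $(u,v)$ with $u$ in its set $\mathcal U$.

*Proof.* By (A), $k\ge1$. There is a face $\Phi$ of $K$ of dimension $\dim L+k$ such that
$$\forall v\in\operatorname{ri}\Phi\quad\exists d\in K:\qquad\langle d-v,H(d-v)\rangle<0.\tag{9}$$
In particular $K$ is not a subspace, so $Y\ne\mathbb R^m$. Thus the points in (c) exist, and $f$ can be redefined near them as a $C^2$ function.

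*Step 1: $H$ is positive definite on $W=\operatorname{span}\Phi$.* Suppose $0\ne z\in W$ and $\langle z,Hz\rangle\le0$. Fix $v,d$ as in (9). By $\mathrm{SOSC}_0$, neither $z$ nor $-z$ lies in $K$. So the line $v+\mathbb Rz$ meets $\Phi$ in a bounded segment, whose endpoints have $\rho\le k-1$.

The function $v'\mapsto\langle d-v',H(d-v')\rangle$ is concave on this segment. It is nonnegative at both endpoints by $\mathrm{SONC}_{k-1}$. Hence it is nonnegative at $v$, contrary to (9).

*Step 2: the constraints.* Take $v^*\in\operatorname{ri}\Phi$. After adding an element of $L$ and rescaling, we may assume $Hv^*\perp L$ and $\langle v^*,Hv^*\rangle=1$. Complete $v^*$ to an $H$-orthonormal basis $v^*,a_1,\dots,a_{k-1}$ of $\{z\in W\mid Hz\perp L\}$. Put
$$G_i(x)=\langle a_i,Bx\rangle.$$

Since $B^T$ is injective, in (a) the orthogonal complement of $A(\mathbb R^n\times L\times K^\perp)$ is
$$\Big\{\Big(-\sum_i\beta_ia_i,\ \beta\Big)\ \Big|\ \beta\in\mathbb R^{k-1}\Big\}.$$
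In (c) we can take $R=\nabla G$ and get the same space. In (b) the complement is $\operatorname{span}\{a_i\}$. So $\kappa=k-1$ in all three cases.

Let $Z$ be the closed cone of pairs $(v,\lambda)$ satisfying $v\in K$, $-\lambda\in K^\circ$, (8), and $\langle a_i,\lambda-Hv\rangle\le0$ for all $i$. We claim that every tangent $(u,v)$ at the origin to one of the three feasible sets satisfies
$$(v,Bu+Hv)\in Z.\tag{10}$$
For (a) and (b) this follows from Lemma 3.1(iii). In (c), feasible points near the origin lie in the original graph of $S$. They also satisfy
$$G_i(x)\le f(x,0)-f(x,y)\le o(\|(x,y)\|),$$
because $\langle\bar\xi,y\rangle\le0$. So (10) holds in this case too.

*Step 3: the objective.* Every proper face of a convex cone lies in a proper exposed face. Hence there are cones $K=K_0\supset\dots\supset K_l=\Phi$, with $l\ge0$, and vectors $\ell_j$ such that $\langle\ell_j,\cdot\rangle\ge0$ on $K_{j-1}$ and $K_j=K_{j-1}\cap\ell_j^\perp$. Take $e\in\operatorname{ri}K$ and consider, in this order, the linear functions
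$$\langle e,\lambda\rangle,\quad\langle\ell_1,v\rangle,\dots,\langle\ell_l,v\rangle,\quad\langle Ha_1,v\rangle,\dots,\langle Ha_{k-1},v\rangle.\tag{11}$$
These functions and the cone $Z$ are invariant under translation by $L\times K^\perp$. Let $Z_1$ be the compact set of unit vectors in $Z$ orthogonal to that subspace.

On $Z_1$ the first function is nonnegative and vanishes only if $\lambda=0$. Each later function is nonnegative wherever all earlier ones vanish. At a common zero we would have $\lambda=0$ and $v\in\Phi\cap(L+\mathbb Rv^*)$ with $v\notin L$. Since $-v^*\notin K$, this forces $v\in\operatorname{ri}\Phi$, and then (8) contradicts (9). So there is no common zero.

It follows that some combination of the functions (11) with positive coefficients is positive on $Z_1$. To see this, go backwards through the list. Suppose a combination $\psi$ is positive on the common zeros in $Z_1$ of the first $j$ functions. By compactness, adding a large multiple of the $j$th function makes it positive on the common zeros of the first $j-1$.

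Write the combination as $\langle\alpha^0,v\rangle+\langle\gamma^0,\lambda\rangle$. Since $\ell_j\perp W$, we have $\langle\alpha^0,v^*\rangle=0$ and $\langle\alpha^0,a_i\rangle>0$. Put
$$\alpha=\alpha^0-\varepsilon Hv^*,\qquad\gamma=\gamma^0+Mv^*.$$
Note that $\langle v^*,\lambda\rangle\ge0$ on $Z$. So for small $\varepsilon>0$ and every $M\ge0$, the function $\langle\alpha,v\rangle+\langle\gamma,\lambda\rangle$ is positive on $Z_1$. It vanishes on $L\times K^\perp$, and is therefore nonnegative on $Z$.

By (10), Proposition 2.1(d) applies to the union of the three feasible sets. It gives a $C^1$ function $F$, uniquely minimized there at $(\bar x,\bar y)$, with
$$\nabla F\,(u,v)=\langle\alpha,v\rangle+\langle\gamma,Bu+Hv\rangle.$$
Since $\nabla\theta(0)$ is the identity, this step can be carried out in the original coordinates.

*Step 4: there are no multipliers.* Let $\beta_0\in\{0,1\}$. We allow $\beta\in\mathbb R^{k-1}$ to have any signs, which covers all three programs. Put $a=\sum_i\beta_ia_i$. The equation
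$$\beta_0\nabla F+\nabla\phi^T(\mu,\nu)+\nabla G^T\beta=0$$
gives $\nu=\beta_0\gamma+a$ and $\mu=Ha-\beta_0\alpha$.

If $\beta_0=0$, Proposition 2.1(b) yields $\langle a,Ha\rangle\le0$. By Step 1, $a=0$, so $(\mu,\nu,\beta)=0$. Thus NNAMCQ holds.

If $\beta_0=1$, then
$$\langle\mu,\nu\rangle=\langle a,Ha\rangle+\langle a,H\gamma^0-\alpha\rangle-\langle\alpha,\gamma^0\rangle+M\varepsilon.$$
By Step 1, the sum of the first three terms is bounded below in $a$. Choose $M$ so large that $\langle\mu,\nu\rangle>0$ for every $a\in\operatorname{span}\{a_i\}$. By Proposition 2.1(b), (1) has no solution.

*Step 5: the critical direction in (c).* If $k=1$, take $(u,v)=0$. Otherwise put
$$s=\frac{\varepsilon}{\sum_i\langle\alpha^0,a_i\rangle},\qquad v=v^*+s\sum_ia_i.$$
We may choose $\varepsilon$ in Step 3 so small that $v\in\Phi$. Take $u$ with $Bu=-Hv$. Then $(u,v)\in\mathcal L$ and $\nabla F\,(u,v)=\langle\alpha,v\rangle=0$. Finally $G_i(u)=-s<0$ for all $i$, which means $u\in\mathcal U$. ∎

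**Remark 4.1.** Suppose $n=m$ and $K$ is pointed with nonempty interior, as in Example 3.1. Then $\nabla F$ is positive on every nonzero feasible tangent. In this case $F$ can be taken affine, and $(\bar x,\bar y)$ remains a strict local minimizer.

### 4.2 The matching optimality condition

The next theorem needs neither uniqueness of the lower level solution nor a rank condition on $B$.

**Theorem 4.2.** Let $(\bar x,\bar y)$ be a local minimizer of (BP) at which (A) and $\mathrm{SOSC}_{\kappa+1}$ hold. Let $\bar w=(\bar u,\bar v)$ be a critical direction with $\bar u\in\mathcal U$; the choice $\bar w=0$ is allowed if $S(\bar x)=\{\bar y\}$. Suppose that either

(i) FOSCMS holds in direction $\bar w$, or

(ii) $C$ is polyhedral and metric subregularity holds.

Then $(\bar x,\bar y)$ is M-stationary in direction $\bar w$. In case (ii), if $Y$ is a convex polyhedron and $\nabla^2_{yy}f$ is constant, then $\mathrm{SONC}_{\kappa+1}$ can replace $\mathrm{SOSC}_{\kappa+1}$.

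*Proof.* (i) We claim that no $w=(u,v)$ satisfies
$$\nabla\phi\,w\in\operatorname{gph}N_K,\qquad u\in\mathcal U,\qquad\nabla Fw<0,\qquad\nabla G_Iw<0.\tag{12}$$
Suppose one does. Apply Lemma 2.2 to the point $(u,v,-Bu-Hv)$, the map $(A,\nabla F)$, and the cone
$$P=\mathbb R^n\times\Phi(v)\times(K^\circ\cap v^\perp)\subseteq\mathbb R^n\times\operatorname{gph}N_K.$$
We have $\operatorname{lin}P=\mathbb R^n\times L\times K^\perp$, and its image has codimension at most $\kappa+1$. Since $A$ records $Ru$, we obtain a solution $(u',v')$ of (12) with $\rho(v')\le\kappa+1$.

By Lemma 3.1(ii), any $y_t\in S(tu')$ satisfies $y_t=tv'+o(t)$. For small $t>0$, the point $(tu',y_t)$ is then feasible for (BP) and has a smaller objective value. This contradiction proves the claim.

Let $I'=\{i\in I\mid\nabla G_i\bar w=0\}$. Since $\mathcal U$ is open, the claim shows that $(\bar w,0)$ is a local minimizer of
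$$\min_{w,s}\ s\quad\text{s.t.}\quad\nabla Fw\le s,\quad\nabla G_iw\le s\ \ (i\in I'),\quad\nabla\phi\,w\in\operatorname{gph}N_K.$$
Apply Proposition 2.1(e), and note that the multiplier of the objective is the sum of the inequality multipliers. We get a nonzero $(\beta_0,\beta,\mu,\nu)$ with $\beta_0\ge0$, with $\beta\ge0$ supported on $I'$, and with
$$\beta_0\nabla F+\nabla\phi^T(\mu,\nu)+\nabla G^T\beta=0,\qquad(\mu,\nu)\in N_{\operatorname{gph}N_K}(\nabla\phi\,\bar w).$$
By (7) and Proposition 2.1(a), $(\mu,\nu)\in N_\Omega((0,\bar\xi);\nabla\phi\,\bar w)$. FOSCMS excludes $\beta_0=0$, and the assertion follows.

(ii) Suppose the assertion fails. By Proposition 2.1(a) and (e), $\bar w$ is not a local minimizer of $\nabla F$ on $\mathcal L$. So there is $w=(u,v)\in\mathcal L$ with $u\in\mathcal U$ and $\nabla Fw<0$.

For $z=(x,y,\eta,s)$ define
$$h(z)=(\nabla_yf(x,y)+\bar\xi+\eta,\ G_I(x,y)+s),\qquad Q=\mathbb R^n\times\operatorname{gph}N_K\times\mathbb R^I_+.$$
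The set $Q$ is the union of the fan of cones $\mathbb R^n\times\Phi\times\Psi\times\Sigma$. Here $\Phi$ and $\Psi$ are mutually orthogonal faces of $K$ and $K^\circ$, and $\Sigma$ is a face of $\mathbb R^I_+$. By Proposition 2.1(c), the points of $Q\cap h^{-1}(0)$ near $0$ correspond to the feasible points of (SCOP) near $0$.

For $z\in Q$ near $0$, the constraint violation of $(x,y)$ in (SCOP) is $O(\|h(z)\|)$. Metric subregularity gives a feasible point $(x',y')$ within distance $O(\|h(z)\|)$. Setting $\eta'=-\nabla_yf(x',y')-\bar\xi$ and $s'=-G_I(x',y')$ proves (4).

We use Proposition 2.2 with the linear map
$$\widehat Az=(\nabla h(0)z,\ Rx,\ \langle\nabla F,(x,y)\rangle).$$
On the lineality space of the fan, $\widehat A$ coincides with $(A,\nabla F)$. So by Lemma 2.2, every point of $Q_0$ has $\rho(y)\le\kappa+1$. The same lemma gives $z^*\in Q_0$ with
$$\widehat Az^*=\widehat A(u,v,-Bu-Hv,-\nabla G_Iw).$$
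In particular $h(tz^*)=o(t)$. Proposition 2.2 now yields points $z_t=tz^*+o(t)$ in $Q_0\cap h^{-1}(0)$.

For small $t>0$, their components $(x_t,y_t)$ are feasible for (SCOP) and satisfy
$$F(x_t,y_t)<F(0,0),\qquad\rho(y_t)\le\kappa+1,\qquad\lim_{t\downarrow0}x_t/t\in\mathcal U.$$
It remains to show that $y_t\in S(x_t)$, since this contradicts local optimality.

Take $y_t'\in S(x_t)$. By Lemma 3.1(i), $y_t'\to0$, and by Proposition 2.1(c), $y_t'\in K$. Hence $d_t=y_t'-y_t\in T_K(y_t)$. Both points are stationary, so monotonicity of $N_C$ gives
$$0\ge\langle\nabla_yf(x_t,y_t')-\nabla_yf(x_t,y_t),d_t\rangle=\langle d_t,Hd_t\rangle+o(\|d_t\|^2).$$
There are only finitely many cones $T_K(y_t)$. Thus $\mathrm{SOSC}_{\kappa+1}$ forces $d_t=0$ for small $t$.

If $Y$ is a convex polyhedron and the Hessian is constant, then stationarity of $y_t$ and $\mathrm{SONC}_{\kappa+1}$ give
$$f(x_t,y_t')-f(x_t,y_t)=\langle\nabla_yf(x_t,y_t),d_t\rangle+\tfrac12\langle d_t,Hd_t\rangle\ge0.$$
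Again $y_t\in S(x_t)$. ∎

**Remark 4.2.** The index $\kappa+1$ is optimal for every $\kappa\ge0$. Apply Theorem 4.1 to Example 3.1, with the parameter of the example set equal to $\kappa$. The resulting programs satisfy $\mathrm{SOSC}_\kappa$ and all other hypotheses of Theorem 4.2, but (1) fails. This happens whether $\kappa$ comes from upper level constraints, from a shortage of upper level variables, or from tied lower level solutions.

### 4.3 The case of a unique lower level solution

We say that the lower level program has property $(\mathrm M_q)$ at $(\bar x,\bar y)$ if the following holds. For all $C^1$ data $F,G$ with at most $q$ constraints, if $(\bar x,\bar y)$ is a local minimizer of (BP) satisfying NNAMCQ, then it is M-stationary.

**Corollary 4.1.** Assume (A), $S(\bar x)=\{\bar y\}$ and $\operatorname{rank}B=m$. Let $q\ge0$.

(a) We have $\mathrm{SOSC}_{q+1}\Rightarrow(\mathrm M_q)\Rightarrow\mathrm{SONC}_{q+1}$. If $Y$ is a convex polyhedron and $\nabla^2_{yy}f$ is constant, then $(\mathrm M_q)\Leftrightarrow\mathrm{SONC}_{q+1}$.

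(b) If $(\mathrm M_q)$ holds, then on $\operatorname{span}K$ the form $H$ is positive semidefinite or has at least $\dim L+2q+3$ positive eigenvalues.

(c) For every $m\ge2q+4$, some quadratic program on $[0,1]^m$ with $K=\mathbb R^m_+$ satisfies these assumptions and $(\mathrm M_q)$, and has $2q+3$ positive and $m-2q-3$ negative eigenvalues.

*Proof.* Since $\kappa\le q$, part (a) follows from Theorems 4.1 and 4.2. Part (b) follows from (a) and Theorem 3.1. For (c), take $k=q+1$ in Example 3.1. ∎

**Remark 4.3.** In (c), the graphs of $S$ and $S_{\rm FO}$ differ in every neighborhood of the origin. Indeed, take small $y$ with positive entries and put $x=-Hy$. Then $y$ is an interior saddle point of $f(x,\cdot)$. Condition (1) thus holds although the lower level has no local first order reformulation.

### 4.4 The case of smooth inequality constraints

Let $Y=\{y\mid g(y)\le0\}$, with $g$ of class $C^2$ and LICQ at $\bar y$. Parts (i) and (ii) of Theorem 4.2 give the M-stationarity conclusions of Theorems 4.3 and 4.4 of [2], respectively. The Hessian of the Lagrangian now has to be positive only on the vectors (6) with $k=\kappa+1$. The passage to explicit multipliers in [2] uses only LICQ, so it is unchanged.

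Suppose $|J_0|\le2\kappa+3$. Then for every $d\in\operatorname{span}K$, one of $\pm d$ satisfies (6) with $k=\kappa+1$. In this range $\mathrm{SOSC}_{\kappa+1}$ is exactly the strong SOSC [20, 16]. For $|J_0|\ge2\kappa+4$ it is strictly weaker, by Example 3.1.

## 5 Conclusion

Under (A), for a unique lower level solution and a mixed Hessian of full row rank, the validity of M-stationarity for $q$ upper level constraints lies between $\mathrm{SOSC}_{q+1}$ and its non-strict version. For quadratic programs with constant Hessian over convex polyhedra, it is equivalent to the non-strict version. An indefinite Hessian needs at least $2q+3$ positive eigenvalues, and this number does not grow with the lower level dimension.

We have not settled the borderline case for nonquadratic data. Nor do we know whether metric subregularity suffices in Theorem 4.2 when $C$ is not polyhedral.
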